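\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}} (restated)\textbf{.}\itshape}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\gs}{\mathbf{g}}

\title{On Fooling $k$-Wise Statistics and Polynomial Threshold Functions}
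\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial threshold function (PTF) of degree $k$ tests whether a real polynomial of degree $k$ is positive at a point of $\pmo^n$. For $k=1$, explicit pseudorandom generators with error $\eps$ and seed length $O(\log n+\log^2(1/\eps))$ have been known since the work of Meka and Zuckerman \cite{MZ13}. For $k\ge 2$, the best seed length we know of at error $1/n$ is $2^{O(\sqrt{k\log n})}$. This leaves the question of whether a seed of length polylogarithmic in $n/\eps$ is achievable, even for quadratic polynomials.

We answer this question for every constant degree by giving an explicit generator with seed length $O(k^2\log n)+2^{O(k)}\log^2(1/\eps)$. The same bound holds for Gaussian inputs. The main component is a generator with seed length $O(k2^k\log n\log(n/\eps))$ for arbitrary products of functions that are bounded by $1$ and read $k$ bits each. It also fools degree-$k$ polynomial equations modulo any integer, prime or composite. The analysis builds on the reduction of Feldman and Ghazi \cite{FG17} from $k$-wise to unary statistical queries. We show that if a product of $k$-wise functions of $n$ samples distinguishes an unknown distribution from a reference distribution, then so does, with a smaller advantage, a unary query chosen after seeing only $2k-2$ samples.
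\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

We study the derandomization of statistics that aggregate functions of $k$ variables over all $k$-tuples of $n$ independent variables. The main example is a \emph{polynomial threshold function} (PTF) of degree $k$. This is a function $f(x)=\ind[p(x)>0]$ on $\pmo^n$, where $p$ is a real polynomial of degree at most $k$. A map $G:\zo^r\to\pmo^n$ is said to \emph{$\eps$-fool} $f$ if the expectation of $f$ on the output of $G$, for a uniformly random seed, is within $\eps$ of its expectation on a uniformly random input. The goal is to fool a whole class of functions with one efficiently computable generator whose \emph{seed length} $r$ is small.

PTFs are a basic class in learning theory and circuit complexity. Fooling them amounts to preserving the distribution function of every degree-$k$ polynomial, such as the weight of a random cut in a graph or the number of satisfied clauses of a $k$-CNF formula. A generator also gives a deterministic algorithm that approximates this distribution function by enumerating the seeds. Inverse polynomial error is needed whenever one takes a union bound over polynomially many events or estimates a polynomially small tail.

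A random map with seed length $O(k\log n+\log(1/\eps))$ fools all PTFs of degree $k$. For halfspaces ($k=1$) explicit generators come close to this bound. Their analyses use the fact that a linear form is a sum of independent terms, so that it can be approximately evaluated in one pass with small memory and its characteristic function factors. Both properties fail for $k=2$, where each variable can interact with all the others. To our knowledge, it has remained open for every fixed $k\ge2$ whether an explicit generator can have seed length polylogarithmic in $n/\eps$.

\subsection{Previous work}

Meka and Zuckerman \cite{MZ13} obtained seed length $O(\log n+\log^2(1/\eps))$ for halfspaces, and Gopalan, Kane and Meka \cite{GKM18} obtained $\tilde O(\log(n/\eps))$. For degree $k$, the generator in \cite{MZ13} has seed length $(k/\eps)^{O(k)}\log n$. Kane \cite{Kane17} improved the dependence on $\eps$, obtaining $O_k(\eps^{-12}\log n)$. For degree $2$, Diakonikolas, Kane and Nelson \cite{DKN10} proved that $\mathrm{poly}(1/\eps)$-wise independence suffices, and Kane and Rao \cite{KR18} achieved seed length $O(\log n+(1/\eps)^{o(1)})$.

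A second line of work applies the Nisan--Wigderson construction to lower bounds for multiparty communication \cite{LVW93,KL18,ST18}. It gives seed length $2^{O(\sqrt{k\log n})}+\mathrm{polylog}(1/\eps)$ for PTFs of degree $k$. This is the best bound we know of when $\eps=1/n$ and $k\ge2$.

More is known for Gaussian inputs. Kane obtained a polylogarithmic seed for degree $2$ \cite{Kane15}, and seed length $O_{c,k}(\eps^{-c}\log n)$ for every degree $k$ and every $c>0$ \cite{Kane14}. Kelley and Meka \cite{KM22}, following O'Donnell, Servedio and Tan \cite{OST20}, obtained $(k/\eps)^{O(1)}\log n$. We know of no polylogarithmic bound for degree $3$ or more.

For polynomials over $\F_2$ of constant degree, sums of small-bias generators have seed length $O(\log(n/\eps))$ \cite{BV10,Lovett09,Viola09}. For Boolean inputs and a fixed odd prime modulus, Lovett, Mukhopadhyay and Shpilka \cite{LMS13} obtained a logarithmic seed at constant error. For general moduli the linear case is well understood \cite{LRTV09,GKM18}. Already for quadratic polynomials modulo $6$, the best bound we know of is the $2^{O(\sqrt{\log n})}$ of Luby, Veli\v{c}kovi\'c and Wigderson \cite{LVW93}.

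\subsection{Our results}

Throughout, $n\ge2$, $k\ge1$ and $\eps\in(0,1/2)$. A generator is \emph{explicit} if it can be computed in time polynomial in its seed length and output length. Constants hidden by $O(\cdot)$ are absolute unless a subscript says otherwise.

\paragraph{Generator for polynomial threshold functions:}
Our main result extends the bound of \cite{MZ13} for halfspaces to every constant degree.

\begin{theorem}\label{thm:ptf}
There is an explicit generator that $\eps$-fools all PTFs of degree $k$ on $\pmo^n$ and has seed length
\[
O\big(k^2\log n+k^4 4^k\log^2(k/\eps)\big).
\]
\end{theorem}

For constant $k$ and $\eps=1/\mathrm{poly}(n)$, this reduces the seed length from $2^{O(\sqrt{\log n})}$ to $O(\log^2 n)$. For constant $k$ and $2^{-\sqrt{\log n}}\le\eps<1/4$ the seed length is $O(\log n)$. This is optimal, since fewer than $n$ points always lie on a hyperplane through the origin. For smaller errors we do not reach the seed length of a random generator, and our dependence on $k$ is exponential.

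\paragraph{Generator for $k$-wise products:}
The characteristic function of a polynomial is the expectation of a product with one factor for each monomial. We fool all products of this shape, over any alphabet. Let $\disc$ be the closed unit disc in $\mathbb{C}$.

\begin{definition}[$k$-wise product]
A function $F:X^n\to\disc$ is a \emph{$k$-wise product} if
\[
F(x)=\prod_{S\subseteq[n],\,|S|\le k}\phi_S(x_S)
\]
for some functions $\phi_S:X^S\to\disc$. In particular, a $0$-wise product is a constant.
\end{definition}

\begin{theorem}\label{thm:products}
Let $X=\zo^b$. There is an explicit generator that $\eps$-fools all $k$-wise products on $X^n$ and has seed length
\[
O\big(k\log n\cdot(b+2^k\log(n/\eps))\big).
\]
\end{theorem}

For $k=1$ these functions are the Fourier shapes of \cite{GKM18}, for which a shorter seed is known. Our construction is Nisan's generator for bounded space \cite{Nisan92}, with $2k$-wise independent hash functions in place of pairwise independent ones. The contribution is the analysis, since a $k$-wise product need not be computable in one pass with small memory.

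\paragraph{Reduction to unary queries:}
One level of Nisan's generator replaces independent uniform pairs $(z_i,w_i)$ by pairs $(z_i,v(z_i))$, with the same hash function $v$ for every $i$. The new pairs are i.i.d.\ labeled examples of an unknown function $v$. Detecting the replacement is therefore a statistical decision problem, and this problem is hard for statistical queries (SQs) in the sense of Kearns \cite{Kearns98}. We need to turn hardness for queries about one sample into hardness for a function of all the samples.

Feldman and Ghazi \cite{FG17} gave a reduction of this kind for an arbitrary function of $k$ samples. They pass from the unknown distribution $D$ to a reference distribution $D_0$ one sample at a time. In each step they freeze the other samples, which leaves a unary query. Some frozen samples come from $D$. If the class of distributions is $\gamma$-flat, meaning that all its members are at most $\gamma$ times one known distribution, then each such sample can be drawn from the known distribution at the cost of a factor $\gamma$. For a function of $n$ samples the total cost is $\gamma^{n-1}$, which is too large for our purpose. We show that for $k$-wise products it suffices to freeze $2k-2$ samples that depend on $D$, however large $n$ is.

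We write $D[\phi]$ for $\E_{x\sim D}[\phi(x)]$.

\begin{definition}[Discrimination after $j$ samples]\label{def:kappa}
Let $\mu$ be a finitely supported probability measure on distributions over a finite set $X$, and let $D_0$ be a distribution over $X$. For a distribution $D$ let $\tilde D\doteq(D+D_0)/2$. For $j\ge0$ define
\[
\kappa_j(\mu,D_0)\doteq\sup_{\phi:X^j\times X\to\disc}\Big(\E_{D\sim\mu}\,\E_{y\sim\tilde D^j}\big|D[\phi(y,\cdot)]-D_0[\phi(y,\cdot)]\big|^2\Big)^{1/2}.
\]
\end{definition}

The quantity $\kappa_0$ is a mean-square version of the average discrimination that is used to prove SQ lower bounds \cite{Feldman17,FG17}.

\begin{theorem}\label{thm:reduction}
For every $m\ge1$ and every $k$-wise product $F$ on $X^m$,
\[
\E_{D\sim\mu}\big|D^m[F]-D_0^m[F]\big|\le 5m^2\cdot\kappa_{2k-2}(\mu,D_0)^{1/2^{k-1}}.
\]
\end{theorem}

The proof alternates the hybrid argument of \cite{FG17} with a Cauchy--Schwarz step that lowers $k$ by one. Steps of this type go back to Babai, Nisan and Szegedy \cite{BNS92}, and they were used to fool polynomials over finite fields in \cite{BV10,Lovett09,Viola09}. They are the source of the factor $2^k$ in Theorem~\ref{thm:products}.

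\paragraph{Corollaries for related problems:}
For constant $k$, Theorem~\ref{thm:products} gives seed length $O(\log n\log(n/\eps))$ for systems of degree-$k$ equations in Boolean variables modulo any integer. Theorem~\ref{thm:ptf} carries over to Gaussian inputs. It also gives deterministic approximate counting for PTFs in time polynomial in $n$ and quasipolynomial in $1/\eps$. Finally, for flat classes Theorem~\ref{thm:reduction} converts bounds on $\kappa_0$ into lower bounds against hypothesis tests that threshold a polynomial. These statements are proved in Section~\ref{sec:cor}.

\section{Preliminaries}

Logarithms are in base $2$, and $\ee(t)\doteq\exp(2\pi\sqrt{-1}\,t)$. The distribution of $m$ independent samples from $D$ is denoted by $D^m$. A generator $G:\zo^r\to X^n$ $\eps$-fools a complex-valued function $F$ if $|\E_s F(G(s))-\E_x F(x)|\le\eps$ for uniform $s$ and $x$.

\begin{definition}[$k$-wise sum]
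A function $p:X^n\to\R$ is a \emph{$k$-wise sum} if $p(x)=\sum_{|S|\le k}p_S(x_S)$ for some functions $p_S:X^S\to\R$. The function $\ind[p>0]$ is then called a \emph{$k$-wise threshold}.
\end{definition}

Every polynomial of degree $k$ is a $k$-wise sum. If $p$ is a $k$-wise sum and $\theta\in\R$, then $\ee(\theta p)$ is a $k$-wise product. The following closure properties are immediate from the definitions.

\begin{fact}\label{fact:closure}
The class of $k$-wise products is closed under multiplication, complex conjugation and fixing of coordinates. Further, suppose that each output coordinate of a map $\Phi:Y^m\to X^n$ depends on at most one input coordinate. If $F$ is a $k$-wise product (or sum) on $X^n$, then $F\circ\Phi$ is a $k$-wise product (or sum) on $Y^m$. In particular, coordinates may be grouped into blocks.
\end{fact}

A random function is \emph{$t$-wise independent} if its values on any set of at most $t$ points are independent and uniform. We use the same term for a random string, viewed as a function of the index. A $t$-wise independent function from $\zo^\ell$ to $\zo^b$ can be sampled with $t\max\{\ell,b\}$ random bits and evaluated efficiently: take a random polynomial of degree less than $t$ over the field of size $2^{\max\{\ell,b\}}$ and truncate its value.

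\section{Reduction from $k$-wise products to unary queries}\label{sec:reduction}

We first prove Theorem~\ref{thm:reduction}. We then apply it to the distributions that arise in our generators.

\subsection{General distributions}

Note that $\kappa_j$ is non-decreasing in $j$, because a query may ignore some of the samples that it is shown.

\begin{restated}{thm:reduction}
For every $m\ge1$ and every $k$-wise product $F$ on $X^m$,
\[
\E_{D\sim\mu}\big|D^m[F]-D_0^m[F]\big|\le 5m^2\cdot\kappa_{2k-2}(\mu,D_0)^{1/2^{k-1}}.
\]
\end{restated}

\begin{proof}
Let $\kappa\doteq\kappa_{2k-2}(\mu,D_0)$. The left-hand side is at most $2$, so we may assume that $\kappa\le1$. The induction concerns products that are chosen after seeing a few samples. For $0\le r\le k$, let
\[
\alpha_r\doteq\sup\ \E_{D\sim\mu}\,\E_{y\sim\tilde D^{2(k-r)}}\big|D^t[F_y]-D_0^t[F_y]\big|,
\]
where the supremum is over all $0\le t\le m$ and all families $(F_y)_{y\in X^{2(k-r)}}$ of $r$-wise products on $X^t$. The family does not depend on $D$. We have $\alpha_0=0$, and we need to bound $\alpha_k$. We claim that
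\begin{equation}\label{eq:rec}
\alpha_r\le m\sqrt{\kappa^2+4\alpha_{r-1}}\qquad\text{for }1\le r\le k.
\end{equation}

Fix $r$, $t$ and a family $(F_y)$. Let $j\doteq2(k-r)\le2k-2$ and $\Delta\doteq D-D_0$. For $i\in[t]$ and $u\in X^{t-i}$, put
\[
T_{i,u}(D,y)\doteq\E_{x\sim D^{i-1}}\sum_{z\in X}\Delta(z)\,F_y(x,z,u).
\]
Changing the distribution of one coordinate at a time gives
\begin{equation}\label{eq:hybrid}
D^t[F_y]-D_0^t[F_y]=\sum_{i=1}^t\E_{u\sim D_0^{t-i}}\,T_{i,u}(D,y).
\end{equation}
The distribution of $u$ does not depend on $D$ or $y$. By \eqref{eq:hybrid} and Jensen's inequality, \eqref{eq:rec} will follow once we show that $\E_{D,y}|T_{i,u}|^2\le\kappa^2+4\alpha_{r-1}$ for every fixed $i$ and $u$.

Write $F_y(x,z,u)=A_y(x)B_y(x,z)$. Here $B_y$ is the product of the factors whose index set contains $i$, and $A_y$ is the product of the others. Since $|A_y|\le1$, the Cauchy--Schwarz inequality gives
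\begin{equation}\label{eq:cs}
|T_{i,u}(D,y)|^2\le\E_{x\sim D^{i-1}}\Big|\sum_z\Delta(z)B_y(x,z)\Big|^2=\sum_{z,z'}\Delta(z)\Delta(z')\,D^{i-1}[H_{y,z,z'}],
\end{equation}
where $H_{y,z,z'}(x)\doteq B_y(x,z)\overline{B_y(x,z')}$. Every factor of $B_y$ reads coordinate $i$, so it reads at most $r-1$ coordinates of $x$. Hence $(H_{y,z,z'})$ is a family of $(r-1)$-wise products on $X^{i-1}$. It is indexed by $X^{j+2}$ and does not depend on $D$.

Now replace $D^{i-1}$ by $D_0^{i-1}$ on the right-hand side of \eqref{eq:cs}. Since $|\Delta(z)|\le2\tilde D(z)$, the value changes by at most
\[
4\,\E_{(z,z')\sim\tilde D^2}\big|D^{i-1}[H_{y,z,z'}]-D_0^{i-1}[H_{y,z,z'}]\big|.
\]
As $j+2=2(k-(r-1))$, the expectation of this expression over $D\sim\mu$ and $y\sim\tilde D^j$ is at most $4\alpha_{r-1}$. After the replacement, the right-hand side of \eqref{eq:cs} equals
\[
\E_{x\sim D_0^{i-1}}\big|D[B_y(x,\cdot)]-D_0[B_y(x,\cdot)]\big|^2 .
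\]
Here $x$ is independent of $D$ and $y$. For each fixed $x$, the function $(y,z)\mapsto B_y(x,z)$ is one of the queries in Definition~\ref{def:kappa}. So the expectation over $D$ and $y$ is at most $\kappa_j^2\le\kappa^2$. This proves \eqref{eq:rec}.

Finally, we check that $\alpha_r\le5m^2\kappa^{1/2^{r-1}}$ for all $r\ge1$. For $r=1$, \eqref{eq:rec} gives $\alpha_1\le m\kappa$. For $r\ge2$, induction and $\kappa\le1$ give
\[
\alpha_r\le m\sqrt{\kappa^2+20m^2\kappa^{1/2^{r-2}}}\le\sqrt{21}\,m^2\kappa^{1/2^{r-1}}.\qedhere
\]
\end{proof}

\subsection{Examples labeled by a hash function}

For $m\ge1$ and $\delta\in(0,1)$, define
\[
\ell_k(m,\delta)\doteq1+2^k\lceil\log(5m^2/\delta)\rceil .
\]
The next lemma says that a $k$-wise product cannot tell examples of a $2k$-wise independent function from randomly labeled examples. This holds even though a few more than $2k$ examples may determine the function.

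\begin{lemma}\label{lem:step}
Let $\ell\ge\ell_k(m,\delta)$, let $X=\zo^\ell\times\zo^b$, and let $v:\zo^\ell\to\zo^b$ be $2k$-wise independent. Let $z_1,\dots,z_m\in\zo^\ell$ and $w_1,\dots,w_m\in\zo^b$ be uniform and independent of each other and of $v$. Then for every $k$-wise product $F$ on $X^m$,
\[
\Big|\E\,F\big((z_1,v(z_1)),\dots,(z_m,v(z_m))\big)-\E\,F\big((z_1,w_1),\dots,(z_m,w_m)\big)\Big|\le\delta.
\]
\end{lemma}

\begin{proof}
Let $D_v$ be the uniform distribution on the graph of $v$, let $\mu$ be the law of $D_v$, and let $D_0$ be uniform on $X$. We bound $\kappa_j(\mu,D_0)$ for $j=2k-2$.

A sample from $\tilde D_v$ is obtained by choosing a uniform point of $\zo^\ell$ and tossing a fair coin. The coin decides whether the point is labeled by $v$ or by a fresh uniform label. Generate $y\sim\tilde D_v^j$ in this way, and let $T$ be the set of chosen points. Condition on the points, the coins, the fresh labels and the values of $v$ on $T$. This fixes $y$, and hence the query $\psi\doteq\phi(y,\cdot)$. Since $|T|\le2k-2$, the values of $v$ outside $T$ remain uniform and pairwise independent. We have
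\[
D_v[\psi]-D_0[\psi]=2^{-\ell}\sum_{z\in\zo^\ell}\zeta_z,\qquad\text{where }\zeta_z\doteq\psi(z,v(z))-\E_w\psi(z,w).
\]
The terms with $z\in T$ add up to a constant of modulus at most $4k$. The remaining terms have mean zero, are pairwise independent, and satisfy $\E|\zeta_z|^2\le1$. Therefore
\[
\kappa_{2k-2}^2\le2^{-2\ell}(16k^2+2^\ell)\le2^{1-\ell},
\]
where we used $2^\ell\ge2^{3\cdot2^k}\ge16k^2$. By Theorem~\ref{thm:reduction}, the difference in the statement is at most $5m^2\,2^{-(\ell-1)/2^k}\le\delta$.
\end{proof}

Pairwise independence would not suffice for $k=2$. If $v$ is an affine function over $\F_{2^\ell}$, then any three examples $(z_i,w_i)$ are collinear, and so $\sum_{i\ne i'}z_iw_{i'}=0$. A nontrivial additive character of this sum is a $2$-wise product that detects $v$. We recall an observation of this kind about Nisan's generator being attributed to Viola and Wigderson. Lines in the plane also separate unary from $2$-wise SQs in \cite{FG17}.

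\section{Generator for $k$-wise products}\label{sec:products}

\subsection{Construction and analysis}

With $b=\ell$, Lemma~\ref{lem:step} halves the number of random blocks at the cost of one hash function. Once the hash function is fixed, the test is again a $k$-wise product of the remaining blocks, with the same $k$. So the step can be repeated.

\begin{algorithm}[H]
\caption{Nisan's generator with $2k$-wise independent hash functions}\label{alg:gen}
{\bf Parameters.} $L=\lceil\log n\rceil$ and $\ell=\max\{b,\ell_k(n,\eps/L)\}$.\\
{\bf Seed.} A block $z\in\zo^\ell$ and independent $2k$-wise independent functions $v_1,\dots,v_L:\zo^\ell\to\zo^\ell$.
\begin{algorithmic}[1]
\State Start with the list that consists of the single block $z$.
\For{$t=1$ to $L$}
\State Replace every block $u$ in the list by the two blocks $u,\ v_t(u)$.
\EndFor
\State Output the first $b$ bits of each of the first $n$ blocks.
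\end{algorithmic}
\end{algorithm}

\begin{restated}{thm:products}
Let $X=\zo^b$. There is an explicit generator that $\eps$-fools all $k$-wise products on $X^n$ and has seed length $O\big(k\log n\cdot(b+2^k\log(n/\eps))\big)$.
\end{restated}

\begin{proof}
Algorithm~\ref{alg:gen} uses $(2kL+1)\ell$ random bits, which is within the stated bound. Fix a $k$-wise product $F$. For $0\le t\le L$, let $P_t$ be the output distribution when we start from $2^t$ independent uniform blocks and run only iterations $t+1,\dots,L$. Then $P_0$ is the output distribution of the generator, and $P_L$ is uniform. It suffices to prove that $|P_t[F]-P_{t-1}[F]|\le\eps/L$ for every $t\in[L]$.

Fix $v_{t+1},\dots,v_L$, and group the $2^t$ blocks present after iteration $t$ into $m=2^{t-1}\le n$ consecutive pairs. Every output coordinate is a function of a single pair. By Fact~\ref{fact:closure}, the value of $F$ is a $k$-wise product of the $m$ pairs, and this product does not depend on $v_t$. Under $P_t$ the pairs are independent and uniform. Under $P_{t-1}$ they are $(z_i,v_t(z_i))$ for independent uniform $z_i$. Lemma~\ref{lem:step} bounds the difference by $\eps/L$. Averaging over $v_{t+1},\dots,v_L$ completes the proof.
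\end{proof}

Any single output coordinate can be computed with at most $L$ evaluations of hash functions. We will use this in Section~\ref{sec:ptf}.

\subsection{Application to $k$-wise thresholds}

We pass from products to thresholds by Fourier expansion, as was done for halfspaces in \cite{GKM18}. We need the classical bound on the weights of a halfspace.

\begin{theorem}[\cite{MTT61}]\label{thm:weights}
Every function $\ind[w_0+\sum_{i\le M}w_iy_i>0]$ on $\zo^M$, with $M\ge2$ and real $w_i$, has a representation of the same form with integer coefficients of absolute value $2^{O(M\log M)}$.
\end{theorem}

We say that a function has \emph{weight} at most $\Lambda$ if it equals $\sum_tc_tF_t$ for some $k$-wise products $F_t$ and complex numbers $c_t$ with $\sum_t|c_t|\le\Lambda$. Weight is subadditive and, by Fact~\ref{fact:closure}, submultiplicative.

\begin{lemma}\label{lem:weight}
Every $k$-wise threshold on $X^n$ has weight $O\big((1+n|X|)^{2k}\big)$.
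\end{lemma}

\begin{proof}
A $k$-wise sum is a linear function of the indicators $\ind[x_S=y]$, where $|S|\le k$ and $y\in X^S$. There are $M\le(1+n|X|)^k$ such indicators. By Theorem~\ref{thm:weights}, the threshold equals $\ind[q>0]$ for an integer-valued $k$-wise sum $q$ with $|q|\le W$, where $W=2^{O(M\log M)}$ is a positive integer.

Let $N\doteq2W+1$. Expanding the indicator of $\{1,\dots,W\}$ in the characters of $\Z_N$ gives
\[
\ind[q(x)>0]=\sum_{t=-W}^{W}c_t\,\ee(tq(x)/N),\qquad c_t=\frac1N\sum_{u=1}^W\ee(-tu/N).
\]
Here $|c_0|\le1$, and $|c_t|\le1/(N|\sin(\pi t/N)|)\le1/(2|t|)$ for $t\ne0$. Hence $\sum_t|c_t|\le2+\ln W=O(M^2)$. Each function $\ee(tq/N)$ is a $k$-wise product.
\end{proof}

\begin{theorem}\label{thm:thresholds}
Let $X=\zo^b$ and $s\ge1$. There is an explicit generator that $\eps$-fools every Boolean function of $s$ $k$-wise thresholds on $X^n$ and has seed length
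\[
O\Big(k2^k\log n\cdot\big(sk(b+\log n)+\log(1/\eps)\big)\Big).
\]
\end{theorem}

\begin{proof}
Let $f_1,\dots,f_s$ be the thresholds, and let $\Lambda$ be the bound in Lemma~\ref{lem:weight}. A Boolean function of them is a sum of distinct terms $\prod_if_i'$ with $f'_i\in\{f_i,1-f_i\}$. Its weight is therefore at most $(2\Lambda+1)^s$. Apply Theorem~\ref{thm:products} with error $\eps/(2\Lambda+1)^s$.
\end{proof}

For constant $k$ and $s=b=1$, this already fools PTFs with seed length $O(\log n\log(n/\eps))$.

\section{Generator for polynomial threshold functions}\label{sec:ptf}

To prove Theorem~\ref{thm:ptf}, we reduce a PTF to a $k$-wise threshold in which neither the number of coordinates nor the alphabet depends on $n$. We hash the variables into buckets as in \cite{MZ13}, and then use Lemma~\ref{lem:step} to shrink the seed of each bucket. Reductions of the dimension and of the alphabet are also central in \cite{GKM18}, and Kane and Rao \cite{KR18} reduce the dimension for degree $2$. The statement we need is the following.

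\begin{lemma}[Dimension reduction]\label{lem:dim}
There are integers $a=(k/\eps)^{O(k)}$ and $\ell=O(k2^k\log(k/\eps))$, and a random map
\[
\Phi:\big(\pmo\times\zo^\ell\big)^a\to\pmo^n,
\]
with the following properties.
\begin{enumerate}
\item The map $\Phi$ is sampled with $O(k^2\log n+k\ell)$ random bits.
\item Each output coordinate of $\Phi$ is an efficiently computable function of one input coordinate, whose index is also efficiently computable.
\item For every PTF $f$ of degree $k$, we have $|\E_{\Phi,\omega}f(\Phi(\omega))-\E_xf(x)|\le\eps$, where $\omega$ and $x$ are uniform.
\end{enumerate}
\end{lemma}

\subsection{Preliminaries}

Polynomials in this section are multilinear. For $q=\sum_S\hat q(S)\prod_{i\in S}x_i$, let $\|q\|^2\doteq\sum_S\hat q(S)^2$ and $\Inf_i(q)\doteq\sum_{S\ni i}\hat q(S)^2$. If $q$ has degree at most $k$, then $\sum_i\Inf_i(q)\le k\|q\|^2$. We call $q$ \emph{$\tau$-regular} if $\Inf_i(q)\le\tau\|q\|^2$ for all $i$. The norm includes the constant term, and constant polynomials (including zero) are regular. We denote by $\gs$ a vector of independent standard Gaussians. We use two standard inequalities.

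\begin{theorem}[Bonami's lemma, see {\cite[Section 9.1]{OD14}}]\label{thm:bonami}
Let $y_1,\dots,y_n$ be independent, each a uniform sign or a standard Gaussian. If $q$ has degree at most $k$, then $\E[q(y)^4]\le9^k\|q\|^4$.
\end{theorem}

\begin{theorem}[\cite{CW01}]\label{thm:cw}
If $q$ has degree at most $k$ and $\|q\|=1$, then $\Pr[|q(\gs)|\le\lambda]=O(k\lambda^{1/k})$ for every $\lambda>0$.
\end{theorem}

The next two lemmas are variants of the regularity lemma for PTFs \cite{DSTW14,HKM14} and of the invariance principle \cite{MOO10,MZ13}. Appendix~\ref{sec:omitted} proves them in the form stated here. For a leaf $\rho$ of a decision tree, $p_\rho$ denotes the restriction of $p$ given by the path to $\rho$.

\begin{lemma}\label{lem:reg}
Let $p$ have degree at most $k$, and let $\tau\in(0,1)$. There is a decision tree such that $p_\rho$ is $\tau$-regular at every leaf $\rho$, and the expected number of queries on a uniform input is at most $8k9^k/\tau$.
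\end{lemma}

\begin{lemma}\label{lem:inv}
Let $q$ have degree at most $k$, and let $B_1,\dots,B_a$ be a partition of its variables. Let $y$ be a random vector of signs whose parts $y_{B_1},\dots,y_{B_a}$ are independent of each other, each part being $4k$-wise independent. Then for every smooth $\psi:\R\to\R$ with bounded fourth derivative,
\[
\big|\E\,\psi(q(y))-\E\,\psi(q(\gs))\big|\le9^k\,\|\psi^{(4)}\|_\infty\sum_{j=1}^a\Big(\sum_{i\in B_j}\Inf_i(q)\Big)^2 .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:dim}}

\paragraph{Construction}
For a sufficiently large absolute constant $C$, set
\[
\lambda\doteq\Big(\frac{\eps}{Ck}\Big)^k,\qquad\tau\doteq\frac{\lambda^5}{k9^k},\qquad R\doteq\frac{8k9^k}{\tau\lambda}.
\]
Let $a$ be the least power of two with $a\ge R^2/\lambda$, and let $\ell\doteq\ell_k(a,\lambda^2)$. These values obey the bounds in the lemma.

Fix an explicit map $\sigma:\zo^b\to\pmo^n$, with $b=O(k\log n)$, whose output on a uniform input is $(4k+1)$-wise independent. Independently sample a pairwise independent $h:[n]\to[a]$ and a $2k$-wise independent $v:\zo^\ell\to\zo^b$. We call $h^{-1}(j)$ the $j$-th \emph{bucket}. For $\omega=((\xi_1,z_1),\dots,(\xi_a,z_a))$, define
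\[
\Phi(\omega)_i\doteq\xi_{h(i)}\cdot\sigma\big(v(z_{h(i)})\big)_i .
\]
Sampling $h$ takes $O(\log n+\log a)$ bits and sampling $v$ takes $2k\max\{\ell,b\}$ bits. So the first two properties hold, and it remains to prove the third.

\paragraph{Notation}
Let $f=\ind[p>0]$, and take the tree that Lemma~\ref{lem:reg} gives for $p$ and $\tau$. For a leaf $\rho$, let $Q_\rho$ be the set of queried variables and let $\rho_i$ be the value of variable $i\in Q_\rho$. Put
\[
w_\rho\doteq2^{-|Q_\rho|},\qquad\pi_\rho\doteq\Pr[p_\rho(\gs)>0],\qquad\bar\pi\doteq\sum_\rho w_\rho\pi_\rho .
\]
We will show that both $\E f(\Phi(\omega))$ and $\E f(x)$ are within $O(k\lambda^{1/k})=O(\eps/C)$ of $\bar\pi$.

Fix a smooth probability density $\eta$ supported in $[-1,1]$, and let $\eta_\lambda(t)\doteq\eta(t/\lambda)/\lambda$. Let $\psi_+$ be the convolution of $\eta_\lambda$ with the indicator of $J\doteq[\lambda,\lambda+1/\lambda]$, and let $\psi_-(t)\doteq\psi_+(-t)$. Then $\psi_+=1$ on $[2\lambda,1/\lambda]$, and
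\begin{equation}\label{eq:sandwich}
0\le\psi_+(t)\le\ind[t>0]\le1-\psi_-(t)\le1,\qquad\|\psi_\pm^{(4)}\|_\infty=O(\lambda^{-4}).
\end{equation}
By Fourier inversion, Cauchy--Schwarz and Plancherel's identity,
\begin{equation}\label{eq:fourier}
\psi_\pm(t)=\int\hat\psi_\pm(\theta)\,\ee(\theta t)\,d\theta,\qquad\int|\hat\psi_\pm(\theta)|\,d\theta\le\|\ind_J\|_2\,\|\eta_\lambda\|_2=O(1/\lambda).
\end{equation}

\paragraph{Analysis of one leaf}
We say that $h$ \emph{isolates} $\rho$ if it is injective on $Q_\rho$. Fix such $h$ and $\rho$. The string $\Phi(\omega)$ reaches $\rho$ exactly when
\[
\xi_{h(i)}=\rho_i\cdot\sigma\big(v(z_{h(i)})\big)_i\qquad\text{for all }i\in Q_\rho .
\]
These are conditions on distinct signs. So the event has probability $w_\rho$ for every value of $(v,z_1,\dots,z_a)$. Conditioning on it leaves the joint distribution of $v$, the $z_j$ and the other signs unchanged.

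We can therefore describe the conditional distribution as follows. For $s=(s_1,\dots,s_a)\in(\zo^b)^a$ and a variable $i$ in bucket $j$, let
\[
\Psi_\xi(s)_i\doteq
\begin{cases}
\rho_{i'}\,\sigma(s_j)_{i'}\,\sigma(s_j)_i&\text{if bucket $j$ contains a variable }i'\in Q_\rho,\\
\xi_j\,\sigma(s_j)_i&\text{otherwise.}
\end{cases}
\]
Conditioned on reaching $\rho$, the string $\Phi(\omega)$ is distributed as $\Psi_\xi(v(z_1),\dots,v(z_a))$, where $\xi$, $v$ and the $z_j$ have their original distribution.

Suppose that $p_\rho\ne0$. Let $q\doteq p_\rho/\|p_\rho\|$, and set
\[
I(h,\rho)\doteq\sum_{j=1}^a\Big(\sum_{i\in h^{-1}(j)\setminus Q_\rho}\Inf_i(q)\Big)^2 .
\]
We estimate the conditional expectations of $\psi_\pm(q)$ in three steps.

\begin{enumerate}
\item For fixed $\xi$, each coordinate of $\Psi_\xi(s)$ depends on a single $s_j$. Hence $\ee(\theta q(\Psi_\xi(s)))$ is a $k$-wise product of $s_1,\dots,s_a$, and it does not depend on $v$. By Lemma~\ref{lem:step}, replacing the values $v(z_j)$ by independent uniform $s_j$ changes its expectation by at most $\lambda^2$. By \eqref{eq:fourier}, the expectations of $\psi_\pm(q)$ change by $O(\lambda)$.

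\item For uniform $s$ and $\xi$, different buckets of $\Psi_\xi(s)$ are independent. Within a bucket, the variables outside $Q_\rho$ are $4k$-wise independent. This is because $\sigma(s_j)$ is $(4k+1)$-wise independent and the bucket contains at most one variable of $Q_\rho$. By Lemma~\ref{lem:inv}, replacing these variables by Gaussians changes the expectations by $O(9^k\lambda^{-4}I(h,\rho))$.

\item By Theorem~\ref{thm:cw} and Markov's inequality, the probability $\beta$ that $|q(\gs)|\notin[2\lambda,1/\lambda]$ is $O(k\lambda^{1/k})$. We have $\E\psi_+(q(\gs))\ge\pi_\rho-\beta$ and $\E\psi_-(q(\gs))\ge1-\pi_\rho-\beta$.
\end{enumerate}

Together with \eqref{eq:sandwich}, these steps give
\begin{equation}\label{eq:leaf}
\Big|\E\big[f(\Phi(\omega))\ \big|\ h,\ \Phi(\omega)\text{ reaches }\rho\big]-\pi_\rho\Big|=O\big(k\lambda^{1/k}+9^k\lambda^{-4}I(h,\rho)\big).
\end{equation}
If $p_\rho=0$, both terms on the left vanish, and we set $I(h,\rho)\doteq0$. Steps 2 and 3 alone show that the bound \eqref{eq:leaf} also holds for a uniform $x$ in place of $\Phi(\omega)$.

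\paragraph{Averaging over the leaves}
Fix $h$. Every isolated leaf is reached by $\Phi(\omega)$ with probability exactly $w_\rho$. So the remaining leaves are reached with total probability
\[
\nu(h)\doteq\sum_{\rho\text{ not isolated by }h}w_\rho .
\]
Since $f$ and $\pi_\rho$ lie in $[0,1]$, \eqref{eq:leaf} implies
\[
\big|\E[f(\Phi(\omega))\mid h]-\bar\pi\big|\le\nu(h)+O\Big(k\lambda^{1/k}+9^k\lambda^{-4}\sum_\rho w_\rho I(h,\rho)\Big).
\]
The same bound holds for $|\E f(x)-\bar\pi|$.

We now average over $h$, on which the tree does not depend. By Lemma~\ref{lem:reg} and Markov's inequality, the leaves with $|Q_\rho|>R$ have total weight at most $\lambda$. Any other leaf fails to be isolated with probability at most $R^2/a\le\lambda$. Thus $\E_h\nu(h)\le2\lambda$. For every leaf with $p_\rho\neq0$, pairwise independence of $h$ and regularity of $q$ give
\[
\E_hI(h,\rho)\le\sum_i\Inf_i(q)^2+\frac1a\Big(\sum_i\Inf_i(q)\Big)^2\le k\tau+\frac{k^2}{a}\le2k\tau=\frac{2\lambda^5}{9^k}.
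\]
Hence both expectations of $f$ are within $O(k\lambda^{1/k})$ of $\bar\pi$. For $C$ large enough they differ by at most $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:ptf}}

It remains to derandomize the input of $\Phi$.

\begin{restated}{thm:ptf}
There is an explicit generator that $\eps$-fools all PTFs of degree $k$ on $\pmo^n$ and has seed length $O\big(k^2\log n+k^44^k\log^2(k/\eps)\big)$.
\end{restated}

\begin{proof}
Sample $\Phi$ as in Lemma~\ref{lem:dim}, with error $\eps/2$. Independently, generate $\omega$ by Theorem~\ref{thm:thresholds} with $a$ coordinates of $\ell+1$ bits each, $s=1$ and error $\eps/2$. Output $\Phi(\omega)$.

Let $f$ be a PTF of degree $k$. For every fixed $\Phi$, the function $f\circ\Phi$ is a $k$-wise threshold by Fact~\ref{fact:closure}. So replacing $\omega$ by a uniform input changes the expectation by at most $\eps/2$. By Lemma~\ref{lem:dim}, the total error is at most $\eps$.

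We have $\log a=O(k\log(k/\eps))$ and $\ell=O(k2^k\log(k/\eps))$. The seed length is therefore
\[
O(k^2\log n+k\ell)+O(k2^k\log a\cdot k\ell)=O\big(k^2\log n+k^44^k\log^2(k/\eps)\big).
\]
At most $n$ coordinates of $\omega$ are used, and each can be computed on its own with at most $\log a$ evaluations of hash functions. Hence the generator is explicit.
\end{proof}

\section{Corollaries for other problems}\label{sec:cor}

\subsection{Polynomials modulo an integer}

\begin{corollary}\label{cor:mod}
There is an explicit generator with seed length $O(k2^k\log n\log(n/\eps))$ that, for all positive integers $m$ and $s$, $\eps$-fools the indicator of every system
\[
q_1(x)\equiv\dots\equiv q_s(x)\equiv0\pmod m,\qquad x\in\zo^n,
\]
where the $q_i$ are integer polynomials of degree at most $k$. With seed length $O(k2^k\log n\log(nm/\eps))$, the distribution of $q(x)\bmod m$ is preserved within total variation distance $\eps$ for every such polynomial $q$.
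\end{corollary}

\begin{proof}
The indicator of the system is the average of $\ee(\sum_it_iq_i(x)/m)$ over $t\in\Z_m^s$. So it has weight at most $1$, and Theorem~\ref{thm:products} applies. For the second claim, apply the first with error $\eps/m$ to each equation $q(x)\equiv c$.
\end{proof}

\subsection{Gaussian inputs}

\begin{corollary}\label{cor:gauss}
There is an explicit generator $G$ with values in $\R^n$ and seed length $O(k^2\log n+k^44^k\log^2(k/\eps))$ such that, for every real polynomial $p$ of degree at most $k$ (not necessarily multilinear),
\[
\big|\Pr_s[p(G(s))>0]-\Pr[p(\gs)>0]\big|\le\eps .
\]
\end{corollary}

\begin{proof}
Let $N\doteq\lceil4n(k+1)/\eps\rceil^2$. Replace the Gaussian coordinates, one at a time, by sums of $N$ independent signs divided by $\sqrt N$. By the Berry--Esseen theorem, the distribution function of such a sum is within $1/\sqrt N$ of the Gaussian one. When the other coordinates are fixed, the set on which $p>0$ is a union of at most $k+1$ intervals. The total change in probability is therefore at most $2n(k+1)/\sqrt N\le\eps/2$. The result is a PTF of degree $k$ in $nN$ signs. Apply Theorem~\ref{thm:ptf} to it with error $\eps/2$.
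\end{proof}

\subsection{Deterministic approximate counting}

De and Servedio \cite{DS14} approximate the acceptance probability of a degree-$k$ PTF deterministically in time $O_{k,\eps}(1)\cdot\mathrm{poly}(n^k)$, where the first factor grows very rapidly. Enumerating the seeds in Theorem~\ref{thm:ptf} gives a quasipolynomial dependence on $1/\eps$ and needs only oracle access.

\begin{corollary}
There is a deterministic algorithm that, given oracle access to a PTF $f$ of degree $k$ on $\pmo^n$, computes $\Pr_x[f(x)=1]$ within $\eps$ in time $n^{O(k^2)}\cdot2^{O_k(\log^2(1/\eps))}$.
\end{corollary}

\subsection{Polynomial threshold tests for flat distributions}

Diakonikolas, Kane, Liu and Pittas \cite{DKLP25} studied hypothesis tests that threshold a low-degree polynomial of the whole data set. They proved lower bounds for non-Gaussian component analysis. Theorem~\ref{thm:reduction}, together with the change of measure from \cite{FG17}, gives lower bounds for every flat problem with small average discrimination, although only for small degrees.

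\begin{corollary}\label{cor:flat}
Let $X=\zo^d$, and suppose that $D(x)\le\gamma D_0(x)$ for every $x\in X$ and every $D$ in the support of $\mu$. Then for every PTF $f$ of degree $k$ in the $nd$ bits of $n$ samples,
\[
\E_{D\sim\mu}\big|D^n[f]-D_0^n[f]\big|\le(nd)^{O(k)}\sqrt\gamma\cdot\kappa_0(\mu,D_0)^{1/2^{k-1}} .
\]
\end{corollary}

\begin{proof}
We have $\tilde D^j\le\gamma^jD_0^j$ pointwise. So in Definition~\ref{def:kappa} we may draw $y$ from $D_0^j$, independently of $D$, at the cost of a factor $\gamma^j$ in the expectation. This gives $\kappa_j^2\le\gamma^j\kappa_0^2$, and hence $\kappa_{2k-2}\le\gamma^{k-1}\kappa_0$.

By Lemma~\ref{lem:weight}, $f$ has weight $(nd)^{O(k)}$ as a function of the bits. A $k$-wise product of the bits is also a $k$-wise product of the samples. The claim follows from Theorem~\ref{thm:reduction} and the inequality $(k-1)/2^{k-1}\le1/2$.
\end{proof}

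For example, consider uniform examples labeled by a random parity of $d$ variables, and let $D_0$ be uniform. Then $\gamma=2$, and $\kappa_0\le2^{-d/2}$ by Parseval's identity. So for every constant $c>0$, a PTF of degree at most $(1-c)\log d$ in polynomially many examples has advantage $o(1)$.

\appendix

\section{Omitted proofs}\label{sec:omitted}

\subsection{Proof of Lemma~\ref{lem:reg}}

We build the tree in phases. Let $q$ be the current restriction of $p$, initially $p$ itself. If $q$ is $\tau$-regular, we stop. Otherwise $q\ne0$, and we start a phase with the threshold $\theta\doteq\tau\|q\|^2/2$. The threshold stays fixed during the phase. As long as the current restriction has a variable of influence greater than $\theta$, we query such a variable. Every phase makes at least one query, so the tree is finite.

Setting variable $i$ to a uniform sign preserves the influence of every other variable in expectation. So it lowers the expected sum of the influences by the current influence of $i$, which exceeds $\theta$. The sum starts at no more than $k\|q\|^2$ and is never negative. Hence the expected number of queries in the phase is at most $k\|q\|^2/\theta=2k/\tau$.

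Let $q'$ be the restriction at the end of the phase. Then $\|q'\|^2$ is the conditional expectation of $q(x)^2$ given the answers. Its mean is $\|q\|^2$. By Jensen's inequality and Theorem~\ref{thm:bonami}, its second moment is at most $9^k\|q\|^4$. The Paley--Zygmund inequality gives
\[
\Pr\big[\|q'\|^2\ge\|q\|^2/2\big]\ge\frac1{4\cdot9^k}.
\]
In this event every influence of $q'$ is at most $\theta\le\tau\|q'\|^2$, so we stop.

Both estimates hold conditionally on the node at which the phase starts. Therefore the expected number of phases is at most $4\cdot9^k$, and the expected number of queries is at most $8k9^k/\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}

We replace the parts $y_{B_1},\dots,y_{B_a}$ by independent Gaussians, one part at a time. Consider step $j$. Write $q=q_0+q_1$, where $q_1$ consists of the monomials that contain a variable of $B_j$. By Taylor's theorem,
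\[
\Big|\psi(q_0+q_1)-\sum_{r=0}^3\frac{\psi^{(r)}(q_0)}{r!}\,q_1^r\Big|\le\frac{\|\psi^{(4)}\|_\infty}{24}\,q_1^4 .
\]

Condition on the variables outside $B_j$, which fixes $q_0$. For $r\le3$, each monomial of $q_1^r$ involves at most $3k$ variables of $B_j$, each with exponent at most $3$. Uniform signs and standard Gaussians have the same first three moments. So the Taylor polynomial has the same conditional expectation before and after the step.

Each monomial of $q_1^4$ involves at most $4k$ variables. Hence, both before and after the step, $\E[q_1^4]$ is the same as if all the sign variables were fully independent. By Theorem~\ref{thm:bonami},
\[
\E[q_1^4]\le9^k\|q_1\|^4\le9^k\Big(\sum_{i\in B_j}\Inf_i(q)\Big)^2 .
\]
Step $j$ thus changes the expectation of $\psi(q)$ by at most $\|\psi^{(4)}\|_\infty/12$ times the right-hand side. Summing over $j$ proves the lemma. \qed

\end{document}
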